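# OPTIMAL RATES FOR THE NOISE VARIANCE IN DIRICHLET AND PITMAN–YOR NORMAL MEAN MIXTURES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study deconvolution on the real line with Gaussian noise of unknown variance, when the law of the signal is drawn from a Dirichlet or a Pitman–Yor process. We find the exact first-order asymptotics of the logarithm of the optimal error for the variance, in probability under the prior. For a Dirichlet process whose base density has bounded variation and bounded support, the error is $\exp\{-(\gamma^*+o(1))\log n/\log\log n\}$, where $\gamma^*$ is given by a linear integral equation. Tails of the base measure improve the rate: for a Student base with $\nu$ degrees of freedom it is $n^{-1/\max(2,\nu)+o(1)}$. For a Pitman–Yor process with discount $\kappa$, whose base density lives on a compact interval and is bounded away from zero and infinity there, it is $(\log n)^{-\max(4,\,2+1/\kappa)+o(1)}$. These rates are attained by the posterior, and by one estimator that does not use the prior. In the Dirichlet case, if the base measure also has regular tails and a moment of order greater than two, we obtain the exact exponent for the signal law in Wasserstein distance and a sharp threshold for the recovery of its atoms. Neither depends on whether the variance is known.

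**Mathematics Subject Classification.** 62G05, 62G20, 62C10.

**Keywords and phrases:** Deconvolution, normal mean mixture, noise variance, Dirichlet process, Pitman–Yor process, logarithmic potential.

## 1. INTRODUCTION

We observe
$$Y_i=X_i+\sqrt v\,Z_i,\qquad 1\le i\le n,$$
where the $X_i$ are real variables with law $G$, the $Z_i$ are standard normal, and all these variables are independent. Neither $G$ nor $v>0$ is known. Matias [13] proved that, for suitable classes $\mathcal R$ of smooth signal densities without Gaussian component and every open interval $\mathcal V$ of variances,
$$\liminf_{n\to\infty}\ \inf_{T_n}\ \sup_{v\in\mathcal V,\ G\in\mathcal R}\ (\log n)\,[\mathbb E(T_n-v)^2]^{1/2}>0 .$$
She showed that the same barrier then applies to the signal density. She also built a consistent estimator of $v$, by deconvolving with an increasing variance until positivity fails.

Later work refined this worst-case analysis. Butucea and Matias [3] found minimax rates under lower bounds on the characteristic function of $G$. For bounded signals, Kotekal [11] found the minimax rate $\log\log n/\log n$. Kim and Sen [10] proved that this rate is attained by the neighbourhood estimator of Donoho [4, 5]. At the other extreme, the minimax rate is $n^{-1/(2k)}$ when $G$ has at most $k$ atoms in a bounded interval [18].

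Infinite discrete mixtures lie between these cases. Ishwaran [9] showed that $\sqrt n$ inference on $v$ breaks down when the atoms may accumulate. Matias asked how severe the breakdown is, and answered for mixing laws with a regular density. A worst-case analysis cannot separate discrete laws from the others, since they are dense. We therefore ask the question for the two standard models of an infinite discrete law, the Dirichlet process [7] and the Pitman–Yor process [15]. Their atoms are dense in the support of the base measure.

For Dirichlet mixtures of normals, the general contraction rates for the mixing law are logarithmic, with known variance [14] or unknown variance [2]. So is the rate in [2] for the variance itself. Faster rates are known when the true mixture is finite [1], and near-polynomial rates for local features of an infinite mixture appear in [19]. These results concern a fixed true law. Here the true law is drawn from the model, and we prove matching upper and lower bounds. The main cases are the following.

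| Law of $G$ | Optimal error for $v$ |
|---|---|
| Pitman–Yor, discount $\kappa$, uniform base | $(\log n)^{-\max(4,\,2+1/\kappa)+o(1)}$ |
| Dirichlet, base density of bounded variation and bounded support | $n^{-(\gamma^*+o(1))/\log\log n}$ |
| Dirichlet, normal base | $n^{-(1/2+o(1))\log\log\log n/\log\log n}$ |
| Dirichlet, Student base with $\nu$ degrees of freedom | $n^{-1/\max(2,\nu)+o(1)}$ |

The breakdown thus ranges from logarithmic rates to almost no loss at all. In each case the largest Gaussian component compatible with the data has the same exponent as the best procedure that knows the prior. In the Dirichlet case we also show, under a moment condition, that ignorance of $v$ does not change the exponent for estimating $G$. This is the opposite of what happens for the smooth classes of [13].

The mechanism is as follows. Put
$$L=L_n=\frac{\log n}{\log\log n}.$$
The sample reveals about $L$ moments almost exactly, and essentially nothing else. A nonnegative polynomial of degree $L$ can vanish at $L/2$ atoms. For a Dirichlet process, the best choice consists of the atoms $x$ whose weight exceeds $e^{-L\gamma(x)}$, where $e^{L\gamma(x)}$ is the size of that same polynomial. This self-consistency condition is a linear equation for $\gamma$.

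Several tools come from earlier work. Polynomials vanishing at the atoms, and Hermite interpolation, are used for finite mixtures in [12, 18]. Equilibrium problems describe extremal polynomials on discrete sets in [16]. Our lower bounds use the integration by parts behind the van Trees inequality [8], which is also the tool of [13], here in a dimension growing with $n$.

We write $\varphi_v$ for the centered normal law with variance $v$ and for its density, and $W_1$ for the Wasserstein distance of order one. The joint law of the random measure and the sample is $\mathbb P_v$. Given any Lebesgue probability density $\varpi$ on $(0,\infty)$, we put $\mathbb P=\int\mathbb P_v\,\varpi(v)\,dv$. "With high probability" (whp) means with probability tending to one.

Section 2 states the lower bounds. Section 3 defines the estimators and states the upper bounds. Section 4 gives examples and a consequence for empirical Bayes estimation. Section 5 contains the proofs.

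## 2. LOWER BOUNDS

Let $\alpha(dx)=a(x)\,dx$ be a finite nonzero measure. Given the points $(x_j,u_j)$ of a point process on $\mathbb R\times(0,\infty)$, put
$$M=\sum_j u_j\delta_{x_j},\qquad S=M(\mathbb R),\qquad G=M/S,\qquad w_j=u_j/S .$$
We call $u_j$ the mass and $w_j$ the weight of the atom $x_j$.

**Assumption 1** (Dirichlet process with base measure $\alpha$). *The points form a Poisson process with intensity $a(x)u^{-1}e^{-u}$. The function $a$ has bounded variation and $\int\log^2(2+|x|)\,d\alpha<\infty$. The tail quantile*
$$R(t)=\inf\{r\ge2:\ \alpha(|x|>r)\le1/t\}$$
*satisfies $\log R(t\log^2t)\sim\log R(t)$ as $t\to\infty$.*

The condition on $R$ is automatic when the support is bounded. Uniform, normal, Laplace and Student base measures all satisfy Assumption 1.

**Assumption 2** (Pitman–Yor process). *The function $a$ vanishes outside $[-1,1]$ and is bounded away from zero and infinity on $[-1,1]$. For some $0<\kappa<1$ and $\theta>-\kappa$, the law of the points has a density proportional to $S^{-\theta}$ with respect to the Poisson process with intensity $a(x)u^{-1-\kappa}$.*

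By [15], $G$ is then a Pitman–Yor process with discount $\kappa$, concentration $\theta$ and base law $\alpha/\alpha(\mathbb R)$. The next assumption is used only for the estimation of $G$.

**Assumption 3.** *$\int|x|^q\,d\alpha<\infty$ for some $q>2$.*

The Dirichlet exponents come from the following function.

**Proposition 2.1.** *Under Assumption 1, there are a unique $\gamma\in L^2(\alpha)$ and a unique constant $c_0$ such that*
$$\gamma(x)=c_0+2\int\log|x-y|\,\gamma(y)\,d\alpha(y),\qquad 2\int\gamma\,d\alpha=1. \tag{1}$$
*Extended to $\mathbb R$ by (1), $\gamma$ is strictly positive and uniformly Hölder of order $1/2$, and $\gamma(x)=\log(1+|x|)+O(1)$. Its minimum $\gamma_*$ is attained on $\operatorname{supp}\alpha$.*

When $\operatorname{supp}\alpha$ is bounded, let $\gamma^*$ be the maximum of $\gamma$ on it. Define
$$\lambda_n=\begin{cases}\gamma^*L&\text{under Assumption 1, with bounded support},\\ \min\{L\log R(L),\ \tfrac12\log n\}&\text{under Assumption 1, with unbounded support},\\ \max(4,\,2+1/\kappa)\log\log n&\text{under Assumption 2.}\end{cases}$$
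In the next two theorems, estimators may be randomized and may depend on the prior.

**Theorem 2.2.** *Under Assumption 1 or Assumption 2, for every sequence of estimators $T_n$ and every $\varepsilon>0$,*
$$\mathbb P\big(|T_n-v|\le e^{-(1+\varepsilon)\lambda_n}\big)\to0 .$$

**Theorem 2.3.** *Suppose that Assumptions 1 and 3 hold. Fix $\varepsilon>0$ and $v>0$, which may be known.*

*(i) Let $D$ be the part of $M$ formed by the atoms with $u_j<e^{-(1+\varepsilon)L\gamma(x_j)}$. Under $\mathbb P_v$, the total variation distance between the joint law of $D$ and the sample, and the product of their laws, tends to zero.*

*(ii) Every sequence of estimators $\tilde G_n$ satisfies*
$$\mathbb P_v\big(W_1(\tilde G_n,G)\le e^{-(1+\varepsilon)\gamma_*L}\big)\to0 .$$

## 3. ESTIMATION OF THE NOISE VARIANCE

Let $\mathbb F_n$ be the empirical law, $d_K$ the Kolmogorov distance, and $\eta_n=(\log n/n)^{1/2}$. Following [4, 5, 10], define
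$$\hat v_n=\sup\{w>0:\ d_K(H*\varphi_w,\mathbb F_n)<\eta_n\text{ for some probability law }H\}. \tag{2}$$
Like the estimator of [13], it removes as much Gaussian noise as positivity allows. It is finite as soon as $\eta_n<1/2$.

Let $\hat H_n$ be the first law, in a fixed weakly dense sequence, such that $d_K(\hat H_n*\varphi_{\hat v_n},\mathbb F_n)<2\eta_n$. If the set in (2) is empty, both estimators are chosen arbitrarily.

**Theorem 3.1.** *Under Assumption 1 or Assumption 2, for all $v>0$ and $\varepsilon>0$,*
$$\mathbb P_v\big(0\le\hat v_n-v\le e^{-(1-\varepsilon)\lambda_n}\big)\to1 .$$

To estimate $G$, first move the mass of $\hat H_n$ outside $[-L,L]$ to the nearest endpoint. Then concentrate the mass of each cell $[iL^{-4},(i+1)L^{-4})$, $i\in\mathbb Z$, at its barycentre. Call the result $\hat G_n$. It uses neither $v$ nor $\alpha$.

**Theorem 3.2.** *Suppose that Assumptions 1 and 3 hold, and fix $v>0$ and $0<\varepsilon<1$. There is $c>0$ such that the following statements hold whp under $\mathbb P_v$.*

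*(i) To every atom with $u_j\ge e^{-(1-\varepsilon)L\gamma(x_j)}$ there corresponds an atom of $\hat G_n$, with position $\hat x_j$ and weight $\hat w_j$, such that*
$$|\hat x_j-x_j|+|\hat w_j/w_j-1|\le e^{-cL}.$$

*(ii) $W_1(\hat G_n,G)\le e^{-(1-\varepsilon)\gamma_*L}$.*

The curve $u=e^{-L\gamma(x)}$ is therefore a sharp threshold. Atoms above it are recovered without knowledge of $v$. Atoms below it are asymptotically independent of the data, even when $v$ is known. By (1), the number of atoms above the curve is equivalent to $L/2$, whatever $\alpha$ and $v$ are. This is a vanishing fraction of the roughly $\alpha(\mathbb R)\log n$ atoms that occur among $X_1,\dots,X_n$.

These theorems also give the exact exponents of the posterior.

**Corollary 3.3.** *Let $(G',v')$ be a draw from the posterior law of $(G,v)$ under $\mathbb P$. Under Assumption 1 or Assumption 2,*
$$\frac{\log|v'-v|}{\lambda_n}\to-1\quad\text{and}\quad\frac{\log|\hat v_n-v|}{\lambda_n}\to-1\quad\text{in probability.}$$
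*Under Assumptions 1 and 3, both $L^{-1}\log W_1(G',G)$ and $L^{-1}\log W_1(\hat G_n,G)$ tend to $-\gamma_*$ in probability.*

All these results determine the logarithm of the error to first order. They do not identify lower-order factors.

## 4. EXAMPLES

**Example 4.1.** For bounded support, (1) gives $\gamma_*\le1/(2\alpha(\mathbb R))\le\gamma^*$. An explicit case is
$$a(x)=\frac{\sqrt{1-x^2}}{\pi(b+x^2)},\qquad|x|\le1,\quad b>0 .$$
The logarithmic potential of the semicircle law equals $x^2$ plus a constant on $[-1,1]$. Hence $\gamma(x)=b+x^2$ there. The optimal errors are $e^{-(b+1+o(1))L}$ for $v$ and $e^{-(b+o(1))L}$ for $G$.

**Example 4.2.** For a normal base measure, $\log R(t)\sim\frac12\log\log t$, so $\lambda_n\sim\frac12L\log\log\log n$. This depends neither on the total mass of $\alpha$ nor on its variance.

For a Student base measure, $\log R(t)\sim\nu^{-1}\log t$, so $\lambda_n\sim\log n/\max(2,\nu)$. If $\nu>2$, the variance can be estimated at a polynomial rate although $G$ cannot.

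**Example 4.3.** Under Assumption 2 there is a transition at $\kappa=1/2$. For smaller discounts, the optimal exponent is obtained from the largest atom. For larger discounts, it is obtained from the endpoints of the support.

Matias [13, Theorem 4.3] transferred her lower bound to the functionals that enter conditional expectations given $Y$. The same transfer is possible here. With $h=G*\varphi_v$, Tweedie's formula expresses the oracle denoiser as
$$\mathsf m(y)=\mathbb E(X_1\mid Y_1=y,G,v)=y+v\,h'(y)/h(y).$$
Let $\hat{\mathsf m}_n(y)$ be the same expression computed from $(\hat H_n,\hat v_n)$.

**Corollary 4.4.** *Suppose that Assumption 1 or Assumption 2 holds, and fix $y\in\mathbb R$ and $\varepsilon>0$. Then $|\hat{\mathsf m}_n(y)-\mathsf m(y)|\le e^{-(1-\varepsilon)\lambda_n}$ whp under $\mathbb P$. If $\limsup\lambda_n/\log n<1/2$, every estimator of $\mathsf m(y)$ has error greater than $e^{-(1+\varepsilon)\lambda_n}$ whp under $\mathbb P$.*

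## 5. PROOFS

The positive constants $c,C$ may depend on the model and on $\varepsilon$. Terms $o(\cdot)$ are deterministic, and $\|\cdot\|$ is the $L^1$ or total variation norm. We put $[f]=|f|+|f'|+|f''|$. Note that $L\log L\sim\log n$ and $L\log L\le\log n$.

It suffices to prove each statement for small $\varepsilon$, with a fixed multiple of $\varepsilon$ in its place. Under Assumption 2 we may take $\theta=0$, because an absolutely continuous change of law preserves convergence of probabilities to zero.

**Proof of Proposition 2.1.** The function $a$ is bounded, so the kernel $-\log|x-y|$ defines a Hilbert–Schmidt operator $K$ on $L^2(\alpha)$. Let $P$ be the orthogonal projection onto the functions of mean zero. A compactly supported signed measure with total mass zero and finite energy has nonnegative logarithmic energy [17, Lemma I.1.8]. By density, $PKP\ge0$.

Writing $\gamma=1/(2\alpha(\mathbb R))+f$ with $Pf=f$ turns (1) into
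$$(I+2PKP)f=-PK1/\alpha(\mathbb R),$$
which has a unique solution.

Put $\rho=2\gamma a$. Then $\rho\in L^2(dx)$ and $\int\log(2+|y|)|\rho(y)|\,dy<\infty$. Extend $\gamma$ to $\mathbb C$ by (1). The function $y\mapsto\log(1+d/|y|)$ has $L^2$ norm $C\sqrt d$, so the Cauchy–Schwarz inequality gives $|\gamma(z)-\gamma(z')|\le C|z-z'|^{1/2}$. The inequality
$$\Big|\log\frac{|z-y|}{1+|z|}\Big|\le\log(1+|y|)+\log\Big(1+\frac1{|z-y|}\Big)$$
gives $\gamma(z)=\log(1+|z|)+O(1)$.

In the plane, the distributional Laplacian of $\gamma$ is $4\pi\gamma\alpha$. So $\gamma$ is superharmonic on the bounded open set $\{\gamma<0\}$ and vanishes on its boundary. By the minimum principle this set is empty. Off $\operatorname{supp}\alpha$, the function $\gamma$ is harmonic and is unbounded on each component. Hence its minimum is attained on the support, and it is positive in the upper half-plane.

Suppose that $\gamma(x)=0$ for some real $x$. Then $\rho(x+s)\le C|s|^{1/2}$, and
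$$\gamma(x+iy)=\tfrac12\int\log(1+y^2/s^2)\,\rho(x+s)\,ds\le Cy^{3/2}.$$
This contradicts Harnack's inequality $\gamma(x+iy)\ge y\,\gamma(x+i)$, valid for $0<y\le1$. ∎

The lower bounds need three lemmas. Under Assumption 1, let $t$ be a fixed positive multiple of $L$. The *nodes at level $t$* are the atoms with $|x_j|\le t$ and $u_j\ge e^{-t\gamma(x_j)}$. Number them $1,\dots,k$ in random order, and put
$$Q(x)=e^{c_0t}\prod_{i\le k}(x-x_i)^2,\qquad Q_j(x)=\frac{Q(x)}{(x-x_j)^2},\qquad R_+=R(L\log^2L).$$
By Proposition 2.1 and the condition on $R$,
$$L\gamma\le(1+o(1))\lambda_n\quad\text{on }\operatorname{supp}\alpha\cap[-R_+,R_+],\quad\text{provided that }R_+\le\sqrt L. \tag{3}$$

**Lemma 5.1.** *Under Assumption 1, the following statements hold whp.*

*(i) $2k=t+o(t)$, the nodes are at least $t^{-3}$ apart, and $\sum_{j\le k}\log(1+|x_j|)\le Ct$.*

*(ii) $\max_jQ_j(x)=e^{t\gamma(x)+o(t)}$ uniformly for $|x|\le t$. The maximum is attained at any node nearest to $x$.*

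*(iii) All nodes lie in $[-R_+,R_+]$, and $G(|x|>R_+)\le n^{-2}$.*

*Proof.* The node positions form a Poisson process on $[-t,t]$ with intensity $t\rho/2+O(a)$, which is at most $Ct\log t$. Chebyshev's inequality gives the first and third claims of (i). The expected number of pairs closer than $t^{-3}$ is $O(t^{-1}\log t)$, which gives the second. By a union bound, whp no interval of length $2/t$ contains more than $\sqrt t$ nodes.

Let $\ell(y)=\log\max(|y|,1/t)$ and $U(x)=2\sum_{i\le k}\ell(x-x_i)$. For $|x|\le t$,
$$\int_{|y|>t}|\ell(x-y)|\rho(y)\,dy\le\int_{|y|>t}\log(2|y|)\rho(y)\,dy\to0 .$$
Replacing $\ell$ by $\log|\cdot|$ changes an integral against $\rho$ by $O(t^{-1/2})$. Hence $\mathbb EU(x)=t(\gamma(x)-c_0)+o(t)$ uniformly.

Bernstein's inequality for Poisson sums gives
$$\mathbb P\big(|U(x)-\mathbb EU(x)|>t^{3/4}\big)\le2\exp(-c\sqrt t/\log^2t).$$
Since $U$ is $2kt$-Lipschitz, a grid of mesh $t^{-2}$ shows that whp $U=t(\gamma-c_0)+o(t)$ on $[-t,t]$. Apart from one nearest node, all nodes are at distance at least $t^{-3}/2$ from $x$. Thus $\log\max_jQ_j(x)=c_0t+U(x)+O(\sqrt t\log t)$, which proves (ii).

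Put $u_0=\exp(-L\log^{3/2}L)$. All nodes have mass greater than $u_0$. The expected number of atoms outside $[-R_+,R_+]$ with mass greater than $u_0$ is $O(\log^{-1/2}L)$. The atoms lighter than $u_0$ have expected total mass $O(u_0)=o(n^{-3})$. This proves (iii). ∎

The second lemma says that a perturbation is invisible if small changes in some atoms cancel slightly more than $L$ of its moments. Fix $v,\varepsilon>0$, and let $t=(1+\varepsilon)L$ and $0\le\delta\le1$. For fixed finite measures $M'$ and $D$, and for $0\le s\le1$, put
$$M_{z,s}=\sum_{j\le k}u_j\delta_{x_j}+M'+sD,\qquad h_{z,s}=\frac{M_{z,s}*\varphi_{v+s\delta}}{M_{z,s}(\mathbb R)} .$$
The vector $z$ lists the $\log u_j$, and possibly also the $x_j$. Let $\pi(z)\ge0$ be smooth and compactly supported, with $\int\pi\le1$. Let $V(z,s)$ be a smooth vector field near its support. Write $\mathcal D=\partial_s+V\cdot\nabla_z$ and
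$$\Theta(f)=\mathcal D\int f\,dM_{z,s}+\frac\delta2\int f''\,dM_{z,s}.$$

**Lemma 5.2.** *Let $1\le r=o(\sqrt t)$ and $m_0\ge t-o(t)$. Suppose that, for all $z\in\operatorname{supp}\pi$ and all $s$:*

*(a) $M_{z,s}$ is carried by $[-r,r]$ and has total mass at least $e^{-t}$;*

*(b) $\Theta(x^m)=0$ for $m<m_0$, and $|\Theta(x^m)|\le C^mr^{(m-t)_+}$ for $m\ge m_0$.*

*Then, uniformly over such data,*
$$\Big\|\int\big(h_{z,1}^{\otimes n}-h_{z,0}^{\otimes n}\big)\pi(z)\,dz\Big\|\le\sup_s\|\operatorname{div}_z(\pi V)\|+o(1).$$

*Proof.* Write $w=v+s\delta$ and $h=h_{z,s}$. The heat equation and the identity $\Theta(1)=0$ give
$$\mathcal Dh(y)=\Theta(\varphi_w(y-\cdot))/M_{z,s}(\mathbb R).$$
Expand $\varphi_w(y-x)=\sum_mb_m(y)x^m$. We have $\operatorname{Re}(y-\zeta)^2\ge\frac45y^2-6|\zeta|^2$. Cauchy's estimate on $|\zeta|=\sqrt m$ therefore gives, for $m\ge1$,
$$|b_m(y)|\le C^mm^{-m/2}e^{-2y^2/(5w)} .$$
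For $m\ge t$ we have $m^{-m/2}r^{m-t}\le t^{-t/2}(r/\sqrt t)^{m-t}$. Summing over $m\ge m_0$ yields
$$|\mathcal Dh(y)|\le\exp\{-(\tfrac12-o(1))\,t\log t\}\;e^{-2y^2/(5w)} .$$
By (a), $h(y)\ge c\,e^{-3r^2/w}e^{-3y^2/(5w)}$. Hence $\mathcal I=\int(\mathcal Dh)^2/h\le n^{-1-\varepsilon+o(1)}$. Since $\int\mathcal Dh=0$, it follows that $\|\mathcal D(h^{\otimes n})\|\le\sqrt{n\mathcal I}\to0$.

Finally, integration by parts gives
$$\partial_s\int h^{\otimes n}\pi\,dz=\int\mathcal D(h^{\otimes n})\,\pi\,dz+\int h^{\otimes n}\operatorname{div}_z(\pi V)\,dz .$$
Take norms and integrate over $s$. ∎

**Lemma 5.3.** *Suppose that Assumption 1 holds, and let $n\to\infty$ along a sequence on which $R_+=o(\sqrt L)$. Let $D$ be the part of $M$ formed by the atoms with $u_j<e^{-(1+2\varepsilon)L\gamma(x_j)}$. Let $P_w(\cdot\mid D)$ be the conditional law of the sample when the variance is $w$. There are nonrandom laws $P^0=P^0_n$ such that*
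$$\sup_{0\le\delta\le e^{-(1+2\varepsilon)\lambda_n}}\mathbb E\,\|P_{v+\delta}(\cdot\mid D)-P^0\|\to0 .$$

*Proof.* Take the nodes at level $t=(1+\varepsilon)L$. Let $M'$ consist of the atoms that are neither nodes nor in $D$. These three collections are independent.

Delete from $M'$ and $D$ the atoms outside $[-R_+,R_+]$. By Lemma 5.1(iii), this changes the conditional law of the sample by $o(1)$ in mean. Let $P^0$ be the law of the sample when, in addition, $D$ is removed and the variance is $v$.

We have
$$\mathbb E\int e^{t\gamma}\,dD\le\int e^{-\varepsilon L\gamma}\,d\alpha\le Ce^{-\varepsilon\gamma_*L}.$$
So whp $\int e^{t\gamma}dD\le e^{-ct}$, $M'(\mathbb R)\le t$ and $k\le t$. Condition on such values of $D$, $M'$ and $k$.

*Smoothing the law of the nodes.* The vector $z=(x_j,\log u_j)_{j\le k}$ has a product density $\pi_0$. Each factor is proportional to
$$a(x)\,e^{-e^y}\,\mathbf 1\{|x|\le t,\ y\ge-t\gamma(x)\},$$
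with normalizing constant equivalent to $t/2$. Since $a$ has bounded variation and $\gamma$ is Hölder, a shift of at most $t^{-6}$ in both coordinates changes a factor by $O(t^{-3})$ in $L^1$.

Let $\mathcal Z$ be the set of node configurations that satisfy Lemma 5.1(i) and (ii), have all positions in $\operatorname{supp}\alpha\cap[-R_+,R_+]$, and satisfy $1/t\le\sum_{j\le k}u_j\le t$. Define $\pi$ by convolving $\pi_0\mathbf 1_{\mathcal Z}$, in each coordinate, with a fixed mollifier rescaled to $[-t^{-6},t^{-6}]$. Then
$$\|\pi-\pi_0\|\le\pi_0(\mathcal Z^c)+O(t^{-2}),\qquad\|\partial_i\pi\|\le Ct^6. \tag{4}$$
The average of $\pi_0(\mathcal Z^c)$ over $k$ tends to zero. By (3) and the bound $\lambda_n\ge cL$, every $z\in\mathcal Z$ satisfies
$$\int e^{t\gamma}\,dD+\delta\int e^{t\gamma}\,dM_{z,s}\le e^{-ct}. \tag{5}$$

*The vector field.* The Hermite interpolation basis at the nodes is
$$B_j(x)=\frac{(x-x_j)Q_j(x)}{Q_j(x_j)},\qquad A_j(x)=\frac{Q_j(x)-Q_j'(x_j)B_j(x)}{Q_j(x_j)} .$$
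Put $\Lambda(f)=\int f\,dD+\frac\delta2\int f''\,dM_{z,s}$. Let $V$ have component $-\Lambda(A_j)/u_j$ along $\log u_j$ and component $-\Lambda(B_j)/u_j$ along $x_j$. Then
$$\Theta(f)=\Lambda(f)-\sum_{j\le k}\big\{\Lambda(A_j)f(x_j)+\Lambda(B_j)f'(x_j)\big\},$$
which vanishes on polynomials of degree less than $2k$.

Fix $z^0\in\mathcal Z$ and a real $x^0$ with $|x^0|\le R_+$. Allow complex perturbations, of size at most $2t^{-5}$, of $x^0$ and of all coordinates of $z^0$. Each distance that was at least $t^{-3}/2$ changes by a factor $1+O(t^{-2})$.

Thus $|Q_j(x_j)|$ changes by a factor of at most two. Also, $|Q_j(x)|$ is at most twice the original value of $\max_iQ_i(x^0)$. Indeed, if $x_j^0$ is not the nearest node, the factor belonging to the nearest node is at most $1+O(t^{-2})$ times the omitted factor. Finally, $|Q_j'(x_j)/Q_j(x_j)|\le Ct^4$. Lemma 5.1(ii) now gives
$$|A_j(x)|+|B_j(x)|\le e^{t\gamma(x^0)-t\gamma(x_j^0)+o(t)} .$$
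By Cauchy's estimate, the same bound holds for the second derivatives when $|x-x^0|\le t^{-5}$. Together with (5), this gives
$$|\Lambda(A_j)|+|\Lambda(B_j)|\le e^{-t\gamma(x_j^0)-ct} \tag{6}$$
on the complex polydisc of radius $t^{-5}$ about $z^0$.

On that polydisc $V$ is holomorphic and $|u_j|\ge\frac12e^{-t\gamma(x_j^0)}$. So the components of $V$ are exponentially small in $t$. By Cauchy's estimate, so are their first derivatives on $\operatorname{supp}\pi$. With (4), this shows that $\sup_s\|\operatorname{div}_z(\pi V)\|\to0$.

*Conclusion.* On $\operatorname{supp}\pi$, the bounds (5) and (6) and the Hölder continuity of $\gamma$ give
$$|\Theta(f)|\le\sup_{|x|\le R_++1}[f](x)\,e^{-t\gamma(x)} .$$
Since $e^{-t\gamma(x)}\le C^t(1+|x|)^{-t}$, Lemma 5.2 applies with $r=R_++2$ and $m_0=2k$. Replace $\pi$ by $\pi_0$ using (4), and average over $k$, $M'$ and $D$. ∎

**Proof of Theorem 2.2.** Let $P_v$ be the marginal law of the sample. We shall prove that, for each $v$,
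$$\sup_{0\le\delta\le e^{-(1+2\varepsilon)\lambda_n}}\|P_{v+\delta}-P_v\|\to0. \tag{7}$$

To see that this suffices, put $d=e^{-(1+3\varepsilon)\lambda_n}$ and $p_n(v)=P_v(|T_n-v|\le d)$. For a fixed integer $J$, the events $\{|T_n-v-3id|\le d\}$, $0\le i<J$, are disjoint. So (7) gives $\sum_{i<J}p_n(v+3id)\le1+o(1)$. Integrate against $\varpi$ and use the continuity of translations in $L^1$. This gives $\limsup\int p_n\varpi\le1/J$, and $J$ is arbitrary.

*The Dirichlet case.* Along the integers $n$ with $R(L)\ge L^{1/2-\varepsilon/4}$, the shifts in (7) are $o(n^{-1/2})$. Then (7) follows from $\|\varphi_{v+\delta}^{\otimes n}-\varphi_v^{\otimes n}\|\to0$. Along the other integers, $R_+=o(\sqrt L)$ by Assumption 1, and (7) follows from Lemma 5.3.

*The Pitman–Yor case.* The Laplace functional of the Poisson process shows that, for $f\ge0$,
$$\int f\,dM\ \text{ is distributed as }\ \Big(\int f^\kappa\,d\alpha\Big)^{1/\kappa}\text{ times a fixed positive variable.} \tag{8}$$
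Let $m=\lceil2L\rceil$ and $\Delta(x)=m^{-1}\sqrt{1-x^2}+m^{-2}$. We use Dzyadyk's inequality [6]: for every real $\beta$ and every polynomial $p$ of degree at most $m$,
$$\max_{[-1,1]}\Delta^{\beta+1}|p'|\le C_\beta\max_{[-1,1]}\Delta^\beta|p| .$$

Cut $[-1,1]$ into $k=Nm$ intervals $I_i$ at the points $\cos(\pi i/k)$, where $N$ is a fixed integer. On $I_i$ the function $\Delta$ varies by at most an absolute factor, and $c\Delta/N^2\le|I_i|\le C\Delta/N$. For any points $x_i\in I_i$, Dzyadyk's inequality gives
$$\max_{[-1,1]}\Delta^{1/\kappa}|p|\le C\max_i\Delta(x_i)^{1/\kappa}|p(x_i)|+\frac CN\max_{[-1,1]}\Delta^{1/\kappa}|p| .$$
Fix $N$ large enough to absorb the last term. Two more applications give
$$|p''(x)|\le C\Delta(x)^{-2-1/\kappa}\max_i\Delta(x_i)^{1/\kappa}|p(x_i)| .$$
By the Hahn–Banach theorem there are numbers $g_i(x)$ such that, for all these polynomials,
$$p''(x)=\sum_ig_i(x)p(x_i),\qquad\sum_i|g_i(x)|\,\Delta(x_i)^{-1/\kappa}\le C\Delta(x)^{-2-1/\kappa}. \tag{9}$$

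Put $\tau_i=(|I_i|/\log^2m)^{1/\kappa}$. The number of points in $I_i\times[\tau_i,2\tau_i]$ is Poisson with mean at least $c\log^2m$. So whp all these boxes are occupied. Let $(x_i,u_i)$ be the leftmost point of box $i$, and let $M'$ consist of all the other atoms.

Condition on $M'$ and on the $x_i$. The variables $z_i=\log u_i$ are then independent, each with density proportional to $e^{-\kappa z_i}$ on an interval of length $\log2$. Mollify each density at scale $m^{-2}$. The resulting product density $\pi$ is within $O(1/m)$ of the true one in $L^1$, and $\|\partial_i\pi\|\le C$. On its support, $\tau_i/2\le u_i\le3\tau_i$ and
$$M_z:=M'+\sum_iu_i\delta_{x_i}\le\bar M:=M'+3\sum_i\tau_i\delta_{x_i}.$$
Note that $\bar M$ is at most three times the original measure $M$.

Take $D=0$ and $V_i=-\frac{\delta}{2u_i}\int g_i\,dM_z$. By (9), $\Theta$ vanishes on polynomials of degree at most $m$. Moreover, $|V_i|+|\partial_iV_i|\le C\delta\tau_i^{-1}\int|g_i|\,d\bar M$. Using (9) again,
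$$\|\operatorname{div}(\pi V)\|\le C\delta(\log m)^{2/\kappa}\int\Delta^{-2-1/\kappa}\,d\bar M. \tag{10}$$
The substitution $x=\cos\vartheta$ shows that
$$\int_{-1}^1\Delta^{-2\kappa-1}dx\le Cm^{\max(2\kappa+1,\,4\kappa)}\log m .$$
By (8), the integral in (10) is whp at most $e^{(1+\varepsilon)\lambda_n}$. On that event (10) tends to zero, and $|\Theta(x^l)|\le Cl^2$ for all $l\ge1$. Lemma 5.2, with $t=2L$ and $r=1$, proves (7). ∎

**Proof of Theorem 2.3.** Assumption 3 gives $R_+\le C(L\log^2L)^{1/q}=o(\sqrt L)$. So (i) follows from Lemma 5.3 with $\delta=0$.

For (ii), put $\tau=e^{-(1+3\varepsilon)\gamma_*L}$ and $d=L^{-3}$, and define
$$\mathcal A=\Big\{x:\ \int(1-|x-y|/d)_+\,d\tilde G_n(y)\ge2\tau\Big\}.$$
The minimum of $\gamma$ is attained on $\operatorname{supp}\alpha$. Hence whp $D$ has an atom of mass at least $e^{-(1+2\varepsilon)\gamma_*L}$, and therefore of weight at least $3\tau$. Also whp, at most $CL$ atoms of $M$ have mass greater than $\tau^2$, and the others have total weight less than $\tau$.

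Suppose in addition that $W_1(\tilde G_n,G)\le d\tau$. Then $\mathcal A$ contains the above atom of $D$. Every $x\in\mathcal A$ satisfies $G([x-d,x+d])\ge\tau$, so $\mathcal A$ has Lebesgue measure at most $CL^{-2}$.

Consider the event that $\mathcal A$ has measure at most $CL^{-2}$ and contains an atom of $D$ of mass at least $\tau$. If $D$ were independent of $\mathcal A$, its probability would be at most $CL^{-2}\log(1/\tau)\to0$. By (i), its true probability also tends to zero. ∎

We turn to the upper bounds. By the Dvoretzky–Kiefer–Wolfowitz inequality, $d_K(G*\varphi_v,\mathbb F_n)<\eta_n$ whp. We work on this event. Then $\delta=\hat v_n-v\ge0$, and the law $\mu=\hat H_n*\varphi_\delta$ satisfies
$$d_K(\mu*\varphi_v,\ G*\varphi_v)\le3\eta_n. \tag{11}$$
Put $\psi(x)=e^{-x^2/(4v)}$. Let $|p|_1$ be the sum of the absolute values of the coefficients of a polynomial $p$. Fix a smooth function $\chi$ with $\mathbf 1_{[-1/2,1/2]}\le\chi\le\mathbf 1_{[-1,1]}$, and write $\chi_{b,d}(x)=\chi((x-b)/d)$.

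**Lemma 5.4.** *For large $n$, every polynomial $p$ of degree at most $(1-\varepsilon)L$ satisfies*
$$\Big|\int p\psi\,d(\mu-G)\Big|\le n^{-\varepsilon/3}|p|_1 .$$

*Proof.* For complex $\zeta$ we have $e^{\zeta x}\psi(x)=\sqrt{4\pi v}\,e^{v\zeta^2}\varphi_{2v}(x-2v\zeta)$. Therefore
$$\int e^{\zeta x}\psi\,d(\mu-G)=\sqrt{4\pi v}\,e^{v\zeta^2}\int\varphi_v(y-2v\zeta)\,\big((\mu-G)*\varphi_v\big)(y)\,dy .$$
By (11) and an integration by parts, its modulus is at most $C\eta_ne^{C|\zeta|^2}$. Cauchy's estimate on $|\zeta|=\sqrt m$ gives
$$\Big|\int x^m\psi\,d(\mu-G)\Big|\le\eta_nC^{m+1}m^{m/2}.$$
For $m\le(1-\varepsilon)L$, this is at most $n^{-\varepsilon/2+o(1)}$. ∎

**Lemma 5.5.** *Suppose that $\delta>0$. For every interval $I$ and every $s>0$,*
$$\mu(I+s)\,\mu(I-s)\ge e^{-s^2/\delta}\mu(I)^2. \tag{12}$$
*Put $\mu_0=\int\chi_{b,d}\,d\mu$ and $\mu_2=\int(x-b)^2\chi_{b,d}\,d\mu$. If $128\mu_2\le d^2\mu_0$, then $\delta\le7\mu_2/\mu_0$.*

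*Proof.* The identity $\varphi_\delta(y+s)\varphi_\delta(y-s)=e^{-s^2/\delta}\varphi_\delta(y)^2$ and the Cauchy–Schwarz inequality give (12).

Let $r^2=2\mu_2/\mu_0$ and $I=[b-r,b+r]$, so that $4r\le d/2$. Markov's inequality gives $\mu(I)\ge\mu_0/2$ and $\mu(I\pm3r)\le\mu_0/8$. By (12), $e^{-9r^2/\delta}\le1/16$, and the claim follows. ∎

**Lemma 5.6.** *Under Assumption 1, take the nodes at level $t=(1-2\varepsilon)L$, and put $e_j=e^{-(1-3\varepsilon)L\gamma(x_j)}$. The following holds whp. For every node with $|x_j|\le\sqrt L$, and every $C^2$ function $f$ supported within $t^{-3}/2$ of $x_j$ with $[f]\le L^{15}$,*
$$\Big|\int f\,d\mu-w_jf(x_j)\Big|\le e_j .$$

*Proof.* The sum of $u_ie^{t\gamma(x_i)}$ over the atoms with $u_i<e^{-t\gamma(x_i)}$ has expectation at most $\alpha(\mathbb R)$. So whp it is at most $tS$. The polynomial $Q$ vanishes at the nodes, is at most $e^{t\gamma+o(t)}$ on $[-t,t]$, and satisfies $Q\psi\le1$ outside that interval. Consequently
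$$\int Q\psi\,dG\le e^{o(t)},\qquad\Big|\int f\,dG-w_jf(x_j)\Big|\le e^{-t\gamma(x_j)+o(t)}. \tag{13}$$

Let $F=f/(\psi Q_j)$, extended by zero. On the support of $f$, Lemma 5.1 gives $Q_j=e^{t\gamma(x_j)+o(t)}$, and the first two derivatives of $\log(\psi Q_j)$ are bounded by a power of $t$. Also $x_j^2=o(L)\gamma(x_j)$ uniformly for $|x_j|\le\sqrt L$, because $\gamma$ tends to infinity. Hence
$$B:=\sup[F]\le e^{-(1-2\varepsilon-o(1))L\gamma(x_j)} .$$

Put $p=\{F(x_j)+F'(x_j)(x-x_j)\}Q_j$. Taylor's formula gives $|f-p\psi|\le BQ\psi$ on the whole line. The degrees of $p$ and $Q$ are at most $(1-\varepsilon)L$. By Lemma 5.1(i), $|Q|_1\le e^{Ct}$ and $|p|_1\le Be^{Ct}$. Since $e^{Ct}=n^{o(1)}$, Lemma 5.4 gives
$$\Big|\int f\,d(\mu-G)\Big|\le B+B\int Q\psi\,d(\mu+G)\le2B\Big(1+\int Q\psi\,dG\Big).$$
Now use (13). ∎

**Proof of Theorem 3.1.** We may suppose that $\delta>0$.

*The Dirichlet case.* We claim that whp there is an atom with
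$$|x_j|\le\sqrt L,\qquad L\gamma(x_j)\ge(1-2\varepsilon)\lambda_n,\qquad u_j\ge e^{-\varepsilon L\gamma(x_j)}. \tag{14}$$
For bounded support, this holds because $\alpha(\gamma>(1-2\varepsilon)\gamma^*)>0$.

For unbounded support, put $r=\min(R(L),\sqrt L)$, so that $L\log r\sim\lambda_n$. Define $s$ by $1/s=\alpha(|x|>r^{1-\varepsilon})$. Then $s\le L$, $s\to\infty$ and $R(s)\le r^{1-\varepsilon}$. Assumption 1 gives $R(2s)\le r$ for large $n$. Hence
$$\alpha(r^{1-\varepsilon}<|x|\le r)\ge\frac1{2s}\ge\frac1{2L}.$$
The number of atoms in this set with $u_j\ge e^{-\varepsilon L\gamma(x_j)}$ is Poisson, with mean at least $c\log r\to\infty$. This proves the claim.

An atom satisfying (14) is a node. Apply Lemma 5.6 to the two integrals of Lemma 5.5, with $b=x_j$ and $d=t^{-3}/2$. Whp $S\le t$, and then $\mu_0\ge w_j/2$ and $\mu_2\le e_j$. The ratio $\mu_2/\mu_0$ is exponentially small in $L$, so Lemma 5.5 gives
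$$\delta\le14t\,e^{-(1-4\varepsilon)L\gamma(x_j)}\le e^{-(1-7\varepsilon)\lambda_n}.$$

*The Pitman–Yor case.* Call a quantity negligible if it is $O(L^{-N})$ for every $N$. Let $T$ be the Chebyshev polynomial of degree $m=\lfloor L/4\rfloor$. Put $d=L^{-1+\varepsilon}$ and $J=[-1-d^2,1+d^2]$.

A polynomial of degree at most $2m$ satisfies $|p|_1\le C^L\max_{[-1,1]}|p|$. So Lemma 5.4 gives $\int T^2\psi\,d\mu\le2$. Outside $J$ we have $|T|\ge\frac12e^{md}$. Therefore
$$\int_{J^c}|T|\psi\,d\mu\quad\text{is negligible.} \tag{15}$$

Let $f$ be one of the functions $\chi_{1,d^2}$, $\chi_{b,d}$ and $(x-b)^2\chi_{b,d}$, where $|b|\le1-d$. Each is supported in $J$. For every $l$, the $l$-th derivative of $\vartheta\mapsto(f/\psi)((1+d^2)\cos\vartheta)$ is $O(d^{-l})$. For the first function this uses $\sin\vartheta=O(d)$ on its support.

By Jackson's theorem, $f/\psi$ is approximated on $J$, with negligible error, by a polynomial $p$ of degree at most $m$. The extremal property of $T$ gives $|p|\le C|T|$ outside $[-1,1]$. By Lemma 5.4 and (15), $\int f\,d(\mu-G)$ is negligible, uniformly in $b$.

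First take $I=[1-d^2,1+d^2]$. By (8) and the choice $f=\chi_{1,d^2}$, whp $\mu(I)\ge L^{-C}$. By (15), $\mu(I+3d^2)$ is negligible. So (12) forces $\delta\le d^4$ whp.

Next let $(b,u)$ be the largest atom of $M$. Whp $|b|\le1-d$. Given this atom, the others form a Poisson process with the original intensity restricted to masses below $u$. By (8), their total mass in $[b-d,b+d]$ is $O_P(d^{1/\kappa})$. Hence $\mu_0\ge u/S-o(1)$ and $\mu_2=O_P(d^{2+1/\kappa})$. Lemma 5.5 gives $\delta=O_P(d^{2+1/\kappa})$.

The two bounds together show that $\delta\le e^{-(1-2\varepsilon)\lambda_n}$ whp. ∎

**Proof of Theorem 3.2.** We use the nodes of Lemma 5.6. By Assumption 3, $R_+=o(\sqrt L)$. By Theorem 3.1 and (3), whp $\delta L^{15}\le e_j$ for every node. Since $|\int f\,d(\mu-\hat H_n)|\le\delta\sup|f''|$, Lemma 5.6 holds for $\hat H_n$ in place of $\mu$, with error $2e_j$.

Whp the nodes lie in distinct cells $C_j$. They are also whp at distance greater than $L^{-7}$ from the cell boundaries, because the expected number of exceptions in $[-\sqrt L,\sqrt L]$ is $O(L^{-3/2}\log L)$. Thus
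$$\chi_{x_j,L^{-7}}\le\mathbf 1_{C_j}\le\chi_{x_j,2L^{-4}} .$$
Apply the lemma to these two smooth functions and to $(x-x_j)\chi_{x_j,L^{-7}}$. The atom of $\hat G_n$ that comes from $C_j$ then satisfies
$$|\hat w_j-w_j|\le2e_j,\qquad\hat w_j|\hat x_j-x_j|\le6e_j. \tag{16}$$

The expected number of atoms with $|x_j|>t$ and $u_j\ge e^{-t\gamma(x_j)}$ is at most $Ct\int_{|x|>t}\gamma\,d\alpha\to0$. So whp every atom with $u_j\ge e^{-t\gamma(x_j)}$ is a node. If $u_j\ge e^{-(1-4\varepsilon)L\gamma(x_j)}$, then $e_j/w_j\le Se^{-\varepsilon\gamma_*L}$, and (i) follows from (16).

Let $\Sigma$ be the sum of $(1+|x_i|)u_i$ over the atoms with $u_i<e^{-t\gamma(x_i)}$. Then $\mathbb E\Sigma\le Ce^{-t\gamma_*}$. By (16), the atoms of $\hat G_n$ that do not come from the cells $C_j$ have total weight at most $2\sum_je_j+\Sigma/S$. They lie in $[-L,L]$. Testing against 1-Lipschitz functions that vanish at zero gives
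$$W_1(\hat G_n,G)\le CL\Big(\sum_{j\le k}e_j+\Sigma/S\Big),$$
which is whp at most $e^{-(1-4\varepsilon)\gamma_*L}$. ∎

**Proof of Corollary 3.3.** By dominated convergence, the statements proved under each $\mathbb P_v$ hold under $\mathbb P$. Jointly with the sample, $(G',v')$ has the same law as $(G,v)$. So Theorems 3.1 and 3.2 bound the distance from both pairs to $(\hat G_n,\hat v_n)$, and the triangle inequality gives the upper bounds. A posterior draw is a randomized estimator, so Theorems 2.2 and 2.3 give the lower bounds. ∎

**Proof of Corollary 4.4.** Put $\hat h=\mu*\varphi_v$. The difference between the distribution functions of $\hat h$ and $h$ is at most $3\eta_n$. Each of its derivatives is bounded by a constant depending only on $v$ and on the order. The Landau–Kolmogorov inequality therefore gives
$$\sup|\hat h-h|+\sup|\hat h'-h'|\le n^{-1/2+o(1)}.$$
Since $\lambda_n\le\frac12\log n$ for large $n$, the upper bound follows from Theorem 3.1.

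The variable $Sh'(y)=\sum_ju_j\varphi_v'(y-x_j)$ is infinitely divisible with infinite Lévy measure. Its law has no atom, so $h'(y)\ne0$ almost surely. If $T_n$ estimates $\mathsf m(y)$, then $(T_n-y)\hat h(y)/\hat h'(y)$ estimates $v$ with error
$$O_P(1)\,\big(|T_n-\mathsf m(y)|+n^{-1/2+o(1)}\big).$$
When $\limsup\lambda_n/\log n<1/2$, Theorem 2.2 gives the lower bound. ∎
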